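# No Armijo-type Line Search with Positive Stepsizes Ensures the Convergence of the Hestenes-Stiefel Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the original Hestenes-Stiefel method cannot be made globally convergent by any line search that takes positive steps along descent directions and enforces the Armijo condition with a fixed constant. For every value of the constant, there is a strongly convex polynomial of two variables on which *all* such sequences of steps, started anywhere in a prescribed bounded set, keep the gradient away from zero. The example is stable under small perturbations. In every dimension $n\ge2$ we also give a stable strongly convex example for the Wolfe conditions, and a stable nonconvex example for monotone and nonmonotone Armijo conditions. If negative stepsizes are allowed, backtracking gives linear convergence on smooth strongly convex functions, provided that no search direction is orthogonal to the gradient.

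**Key words:** unconstrained optimization, conjugate gradient method, Hestenes-Stiefel method, line search, global convergence.

**AMS classification:** 65K05, 90C30.

## 1. Introduction

The Hestenes-Stiefel (HS) method [10] for minimizing a smooth function $f$ on $\mathbb R^n$ is

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.1}$$

$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\qquad \beta_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}, \tag{1.2}$$

where $g=\nabla f$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. We write $f_k=f(x_k)$. Inexact line searches usually impose the Armijo condition [1]

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\qquad 0<\delta<1. \tag{1.3}$$

The Wolfe conditions consist of (1.3) and

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad \delta<\sigma<1. \tag{1.4}$$

Grippo and Lucidi [8] instead require a decrease of $\gamma\alpha_k^2\|d_k\|^2$, where $\gamma>0$. Each of these rules implies the condition

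$$f_{k+1}-f_k\le\max\{\delta\alpha_kg_k^Td_k,\ -\gamma\alpha_k^2\|d_k\|^2\}, \tag{1.5}$$

which was suggested by Dai [3].

A conjugate gradient method that fails with one line search may succeed with another. Powell [13] showed that the Polak-Ribière-Polyak (PRP) method can cycle when every step is a local minimizer along the line. Nevertheless, the method converges with the line search of [8], which tests the next direction before accepting a step. Dai [3] gave searches of this kind, based on (1.3), for the Fletcher-Reeves, conjugate descent and PRP methods. He observed that no line search was known to ensure the convergence of the original HS method. He asked whether his results extend to that method, and whether they extend to (1.5). The well-known theorem of Gilbert and Nocedal [6] does not answer this, since it replaces $\beta_k$ by $\max\{\beta_k,0\}$.

Several negative results are known. Powell's examples apply to the HS method, and further nonconvex examples for methods with conjugate directions are given in [4, 11]. Diao [5] has recently treated arbitrary Wolfe constants. For strongly convex functions, Dai [2] showed that steps satisfying the strong Wolfe conditions may give an uphill PRP direction (see also [9]). Each of these results exhibits one bad sequence of stepsizes, and so leaves open that a better line search would choose a good one. There is also a degenerate obstruction: (1.2) gives $d_{k+1}=0$ if $g_{k+1}$ is parallel to $d_k$. For $n\ge2$, however, this requires an exact coincidence.

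In this paper we exclude all sequences of stepsizes at once, on open sets of problems. We call a finite or infinite sequence generated by (1.1)–(1.2) an *admissible run* if each of its steps satisfies

$$\alpha_k>0,\qquad g_k^Td_k<0,\qquad\text{and (1.5).}$$

Nothing else is required. The steps may be arbitrarily short, and may be chosen with complete knowledge of $f$ and of their effect on all later iterations. If $f$ is strictly convex and $d_k\neq0$, the second requirement follows from the other two.

Our main result, Theorem 2.5, gives for any $\delta$ and $\gamma$ a strongly convex polynomial on $\mathbb R^2$ for which no admissible run from a prescribed bounded set approaches the minimizer. Thus both questions of [3] have a negative answer for the HS method. Theorems 2.6 and 2.7 give stable examples in all dimensions $n\ge2$, a strongly convex one for the Wolfe conditions and a nonconvex one for (1.5). Theorem 2.8 shows that, for strongly convex functions and apart from exact breakdown, the failure is due to the sign of the stepsize. As in [13, 4, 5], we use the fact that in the plane the conjugacy condition determines the next search line.

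## 2. Main results

For $p,q\in\mathbb R^2$, let $p\wedge q=p_1q_2-p_2q_1$. If $f$ is $C^2$, then $y_k=\alpha_kH_kd_k$, where $H_k=\int_0^1\nabla^2f(x_k+\theta\alpha_kd_k)\,d\theta$. Hence

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^TH_kd_k}{d_k^TH_kd_k}\,d_k. \tag{2.1}$$

In the plane, this gives

$$d_{k+1}^TH_kd_k=0,\qquad d_k\wedge d_{k+1}=g_{k+1}\wedge d_k. \tag{2.2}$$

The first relation fixes the next line and the second fixes its orientation.

If the Hessian is positive definite, (2.1) also makes sense for $\alpha_k=0$. By a *weak run* we mean a sequence generated by (1.1) and (2.1), with $d_1=-g_1$, in which each step satisfies $d_k\ne0$, $g_k^Td_k\le0$, $\alpha_k\ge0$ and (1.5). Every admissible run is a weak run. For convex $f$, conditions (1.3) and (1.5) remain true when a step is shortened.

Fix $\delta\in(0,1)$, $\gamma>0$ and $D\ge1$, and define in turn

$$\ell=\max\{2/\delta,\,2/\sqrt\gamma\},\qquad \Lambda(t)=2e^\ell(t+3),\qquad M=3D^2+(\ell+1)\Lambda(D+\ell+2),$$

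$$T=D+2\ell+6M+3,\qquad W=\frac{3D^2+T\Lambda(T)}{\delta},\qquad Z=D+T^2+W+1.$$

We write points of the plane as $x=(t,z)$, and set $\Omega=[0,T]\times[-Z,Z]$. Our model function is

$$F(t,z)=e^{-t}+\frac\rho2\,(z^2-t^2z), \tag{2.3}$$

where $\rho>0$ is chosen after the above constants and is always taken sufficiently small.

**Assumption 2.1** *The function $f\in C^3(\mathbb R^2)$ has a positive definite Hessian everywhere. On $\Omega$, the function $f-F$ and its partial derivatives up to order three are less than $\rho^2$ in absolute value.*

The constants in the symbol $O(\cdot)$ will depend only on $\delta$, $\gamma$ and $D$. Under Assumption 2.1, we have on $\Omega$

$$\begin{aligned}
&f=e^{-t}+O(\rho),&&f_t=-e^{-t}+O(\rho),&&f_z=\rho(z-t^2/2)+O(\rho^2),\\
&f_{tt}=e^{-t}+O(\rho),\quad&&f_{tz}=-\rho t+O(\rho^2),\quad&&f_{zz}=\rho+O(\rho^2),
\end{aligned} \tag{2.4}$$

and these relations may be differentiated once.

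We will see that the method alternates between *forward steps*, along vectors $u(b)=(1,b)$, and *cross steps*, along vectors $v(\nu)=(\rho\nu,1)$. For $x\in\Omega$ and $|b|\le T+2$, define

$$N(x,b)=-\frac{f_{tz}+bf_{zz}}{\rho\,(f_{tt}+bf_{tz})},\qquad J(x,b)=\frac1\rho\,g(x)^Tv(N(x,b)).$$

Then

$$v(\nu)^T\nabla^2f(x)\,u(b)=\rho\,(f_{tt}+bf_{tz})\,(\nu-N(x,b)). \tag{2.5}$$

Thus $\rho J$ is the slope of $f$ along the direction conjugate to $u(b)$. By (2.4),

$$N(x,b)=e^t(t-b)+O(\rho),\qquad J(x,b)=z-t^2/2-t+b+O(\rho), \tag{2.6}$$

and the first of these relations may be differentiated once in $t$, $z$ and $b$.

The idea of the proof is as follows. After an initial phase, (2.2) orients every cross direction towards decreasing $z$, so the run can continue only while $J$ is nonnegative. But $J$ decreases at a fixed rate as $t$ advances. Since the number of steps is not limited, the errors in the next two lemmas must be proportional to the lengths of the steps.

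**Lemma 2.2** *Let Assumption 2.1 hold. Suppose that a weak run takes a step from $P=(t,z)\in\Omega$ to $Q\in\Omega$ along a multiple of $u(b)$, where $-1\le b\le t$. Then $Q=P+\tau u(b)$ with $0\le\tau\le\ell$. The next direction is $\lambda v(\nu)$, where $\lambda$ has the sign of $bf_t(Q)-f_z(Q)$ and*

$$N(P,b)\le\nu\le N(Q,b)-\tau/5. \tag{2.7}$$

*Moreover, the number $I=g(Q)^Tv(\nu)/\rho$ satisfies*

$$\tau/6\le J(P,b)-I\le\Lambda(t+\tau)\,\tau. \tag{2.8}$$

**Proof** Write $u=u(b)$. Since $g(P)^Tu=-e^{-t}+O(\rho)<0$, the search direction is a positive multiple of $u$, and $\tau\ge0$. By (1.5) and (2.4),

$$\min\{\delta\tau|g(P)^Tu|,\ \gamma\tau^2\}\le f(P)-f(Q)\le e^{-t}+O(\rho).$$

Hence $\tau\le\ell$.

Let $\psi(\theta)=N(P+\theta u,b)$ for $0\le\theta\le\tau$. By (2.6), $\psi'(\theta)=e^{t+\theta}(t+\theta-b+1)+O(\rho)$, so

$$\tfrac12e^{t+\theta}\le\psi'(\theta)\le e^{t+\ell}(t+\tau+3). \tag{2.9}$$

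By (2.2) and (2.5), the next direction is $\lambda v(\nu)$, where $\nu$ is the mean of $\psi$ over $[0,\tau]$ with the weight

$$f_{tt}+bf_{tz}=e^{-t-\theta}(1+O(\rho)).$$

If $\tau=0$, then $\nu=\psi(0)$, and (2.7)–(2.8) are trivial. Let $\tau>0$. By (2.9),

$$\psi(\theta)-\psi(0)\ge\tfrac12e^t(e^\theta-1),\qquad \psi(\tau)-\psi(\theta)\ge\tfrac12(\tau-\theta).$$

With the weight $e^{-\theta}$, the mean of $e^\theta-1$ is $\tau/(1-e^{-\tau})-1\ge\tau/2$. The mean of $\tau-\theta$ is also at least $\tau/2$, since this weight decreases. Therefore

$$\tfrac15e^t\tau\le\nu-\psi(0)\le e^{t+\ell}(t+\tau+3)\tau,\qquad \psi(\tau)-\nu\ge\tau/5,$$

which proves (2.7). Since $v(\nu)$ is orthogonal to $g(Q)-g(P)$, we have $I=g(P)^Tv(\nu)/\rho$. Thus

$$J(P,b)-I=-f_t(P)(\nu-\psi(0))=e^{-t}(1+O(\rho))(\nu-\psi(0)),$$

and (2.8) follows. Finally, the second relation in (2.2) reads $\lambda(1-\rho\nu b)=bf_t(Q)-f_z(Q)$. As $\nu=O(1)$, this gives the sign of $\lambda$. □

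**Lemma 2.3** *In the situation of Lemma 2.2, suppose that the weak run continues with a step from $Q$ to $P'=Q+s\,v(\nu)\in\Omega$. Then the next direction is a multiple of $u(b')$, where $|b'|\le T+2$, and*

$$N(P',b')=\nu+O(\rho|s|),\qquad b'-b\ge\tfrac1{10}e^{-T}\tau-O(\rho|s|), \tag{2.10}$$

$$J(P',b')=I+s+O(\rho|s|),\qquad |J(P',b')|\le|I|-\delta|s|. \tag{2.11}$$

**Proof** Write $v=v(\nu)$ and $t'=t+\tau$. Since $|s|\le2Z$, the first coordinate is $t'+O(\rho)$ on the segment $[Q,P']$. On this segment, (2.4) gives

$$\nabla^2f\,v=\rho\,\big(\nu e^{-t'}-t'+O(\rho),\ 1+O(\rho)\big),\qquad v^T\nabla^2f\,v=\rho\,(1+O(\rho)). \tag{2.12}$$

By (2.2), the next direction is a multiple of $u(b')$ with $b'=t'-\nu e^{-t'}+O(\rho)$. From (2.6) and (2.7) we get $b-O(\rho)\le b'\le t'+O(\rho)$, so $|b'|\le T+2$.

The function $v^T\nabla^2f\,u(b')$ has mean zero on $[Q,P']$. By (2.5), $N(\cdot,b')$ therefore takes the value $\nu$ on this segment. Its derivative along $v$ is $O(\rho)$ by (2.6). Hence

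$$N(\cdot,b')=\nu+O(\rho|s|)\quad\text{at both $Q$ and $P'$.}$$

This proves the first part of (2.10). With (2.7), it also gives

$$N(Q,b)-N(Q,b')\ge\tau/5-O(\rho|s|).$$

By (2.6), the left-hand side is $b'-b$ times a factor in $[\frac12,2e^T]$. This proves the second part.

By (2.12), $g(P')^Tv/\rho=I+s+O(\rho|s|)$. Together with (2.10), this yields $J(P',b')=I+(1+\eta)s$ with $\eta=O(\rho)$.

It remains to prove the last inequality when $s\ne0$. We have $sI\le0$, and

$$f(P')-f(Q)=-\rho|s||I|+\tfrac12\rho s^2(1+O(\rho)).$$

So (1.5) implies that either $|s|\le2(1-\delta)(1+O(\rho))|I|$ or $|s|\le\rho|I|/\gamma$. In both cases $(1+\eta+\delta)|s|\le2|I|$ for small $\rho$. Since also $1+\eta\ge\delta$, we obtain

$$|J(P',b')|=\big|\,|I|-(1+\eta)|s|\,\big|\le|I|-\delta|s|.\qquad\square$$

**Lemma 2.4** *Let $\tau_0\in(0,1]$, and let Assumption 2.1 hold with $\rho$ sufficiently small in terms of $\delta,\gamma,D$ and $\tau_0$. Then every weak run with $x_1\in[1,D]\times[-D,D]$ stays in the interior of $\Omega$. Its steps have the form*

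$$x_{2j}=x_{2j-1}+\tau_ju(b_j),\qquad x_{2j+1}=x_{2j}+s_jv(\nu_j),$$

*where $\tau_j\ge0$, $|b_j|\le T$, $\nu_j=O(1)$, and*

$$\sum_j\tau_j\le T,\qquad\sum_j|s_j|\le W. \tag{2.13}$$

*Further, $d_{2j}$ is a negative multiple of $v(\nu_j)$ whenever $\tau_1+\dots+\tau_{j-1}\ge\tau_0$.*

**Proof** We first consider a weak run contained in $\Omega$. Let $t_k$ be the first coordinate of $x_k$. As far as the run extends, put

$$S_j=\tau_1+\dots+\tau_j,\quad N_j=N(x_{2j-1},b_j),\quad J_j=J(x_{2j-1},b_j),\quad I_j=g_{2j}^Tv(\nu_j)/\rho.$$

The direction $d_1=-g_1$ is a multiple of $u(b_1)$ with $b_1=O(\rho)$. By (2.6), $N_1\ge e-O(\rho)$ and $|J_1|\le3D^2$.

We show by induction that $d_{2j-1}$ is a multiple of $u(b_j)$, and that

$$-1\le b_j\le t_{2j-1},\qquad\sum_{i<j}|s_i|\le W. \tag{2.14}$$

Suppose that this holds up to the index $j$, so that Lemmas 2.2 and 2.3 apply to the first $j$ pairs of steps. Then

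$$t_{2j}=t_1+S_j+O(\rho). \tag{2.15}$$

Since $t_1\ge1$ and $t_{2j}\le T$, we get $S_j\le T$. Summing (2.8) and the inequality in (2.11), we find

$$|J_{j+1}|+\delta\sum_{i\le j}|s_i|\le3D^2+\sum_{i\le j}\Lambda(t_{2i})\tau_i\le\delta W. \tag{2.16}$$

We can now sum the errors in (2.10). With (2.7), this gives

$$b_{j+1}\ge\tfrac1{10}e^{-T}S_j-O(\rho),\qquad N_{j+1}\ge N_1-O(\rho)\ge2, \tag{2.17}$$

with constants independent of $j$. The first inequality gives $b_{j+1}\ge-1$. The second and (2.6) give $b_{j+1}\le t_{2j+1}$. This completes the induction and proves (2.13).

Suppose that $S_{j-1}\ge\tau_0$. Then $b_j\ge e^{-T}\tau_0/20$ by (2.17), so $b_jf_t-f_z<0$ on $\Omega$ for small $\rho$. By Lemma 2.2, $d_{2j}$ is a negative multiple of $v(\nu_j)$. If the run takes a step along $d_{2j}$, we must therefore have $I_j\ge0$ and $s_j\le0$. By (2.8) and (2.11),

$$0\le I_j\le J_j-\tau_j/6,\qquad J_{j+1}\le I_j. \tag{2.18}$$

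Let $p$ be the first index with $S_p\ge1$, if there is one. Then $S_p\le\ell+1$, and (2.15)–(2.16) give $J_{p+1}\le M$. For each $j>p$ such that step $2j$ is taken, (2.18) yields

$$0\le I_j\le M-(S_j-S_p)/6.$$

Hence $S_j\le\ell+1+6M$ for every completed pair of steps. A final forward step adds at most $\ell$. It follows that all iterates satisfy

$$0<t\le D+2\ell+6M+2<T,\qquad |z|\le D+T^2+W<Z.$$

Thus a weak run contained in $\Omega$ lies in the interior of $\Omega$.

If some weak run left the interior, we could shorten the first step that does so until it ends on the boundary. This would give a weak run contained in $\Omega$ but not in its interior, which is impossible. □

We can now prove the main theorem.

**Theorem 2.5** *Let $\delta\in(0,1)$ and $\gamma>0$, and let $X\subset\mathbb R^2$ be bounded. There exist a strongly convex polynomial $f$ on $\mathbb R^2$ and a constant $\varepsilon>0$ such that every admissible run of the HS method with $x_1\in X$ satisfies*

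$$\|g_k\|\ge\varepsilon\quad\text{for all }k. \tag{2.19}$$

*If the run is infinite, it converges to a nonstationary point. The same holds for every strongly convex $C^3$ function sufficiently close to $f$ in the $C^3$ norm on a fixed compact rectangle.*

**Proof** After a translation, $X\subset[1,D]\times[-D,D]$ for some $D\ge1$. Under Assumption 2.1, Lemma 2.4 with $\tau_0=1$ and (2.4) give (2.19) with $\varepsilon=e^{-T}/2$. By (2.13), the run has finite total length, so it converges if it is infinite. Since the inequalities in Assumption 2.1 are strict, it remains to find a strongly convex polynomial that satisfies them.

Choose $r$ such that $\|x\|\le r$ on $\Omega$. We have

$$F_{zz}=\rho,\qquad\det\nabla^2F=\rho\,(e^{-t}-\rho z-\rho t^2).$$

So for small $\rho$, the Hessian of $F$ is positive definite on the disc $\|x\|\le3r$. Fix such a $\rho$, and replace $e^{-t}$ in (2.3) by a Taylor polynomial of high degree. We obtain a polynomial $\tilde F$ that has a positive definite Hessian on this disc and is within $\rho^2/2$ of $F$ in $C^3(\Omega)$. Put

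$$f=\tilde F+E_m,\qquad E_m(x)=\Big(\frac{\|x\|}{2r}\Big)^{2m}. \tag{2.20}$$

The polynomial $E_m$ is convex and tends to zero in $C^3(\Omega)$ as $m\to\infty$. The least eigenvalue of its Hessian is $\frac{m}{2r^2}(\|x\|/2r)^{2m-2}$. For large $m$, this exceeds $\|\nabla^2\tilde F(x)\|+1$ whenever $\|x\|\ge3r$. Then $f$ is strongly convex and satisfies Assumption 2.1. □

This polynomial has bounded level sets and a Lipschitz continuous gradient on bounded sets, so it meets all the assumptions on the objective made in [3]. For $n>2$, the same failure occurs for

$$f_0(t,z,w)=f(t,z)+\tfrac12\|w\|^2,\qquad w\in\mathbb R^{n-2}, \tag{2.21}$$

with starting points in the invariant plane $w=0$. Under the Wolfe conditions, the failure is stable in every dimension.

**Theorem 2.6** *Let $n\ge2$ and $0<\delta<\sigma<1$. There exist a strongly convex polynomial $f_0$ on $\mathbb R^n$, a nonempty open set $U$, and constants $K$ and $\varepsilon>0$ with the following property. Every admissible run from $U$ that satisfies (1.3)–(1.4) has at most $K$ steps and satisfies (2.19). The same holds for every convex $C^2$ function sufficiently close to $f_0$ in the $C^2$ norm on a fixed ball.*

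A Wolfe step exists along every descent direction of $f_0$. So the theorem says that every choice of Wolfe steps leads to a nonstationary point with $g_k^Td_k\ge0$.

**Proof** Take $\gamma=D=1$ and $\tau_0=(1-\sigma)/2$, and define $f_0$ by (2.20)–(2.21). Let $\bar x=(1,0,\dots,0)$, and let $B$ be a closed ball containing $\Omega\times\{0\}$ in its interior. Set $K=2T/\tau_0$ and $\varepsilon=e^{-T}/4$.

Suppose that the theorem is false. Then there are convex functions $f^{(i)}\to f_0$ in $C^2(B)$, starting points $x_1^{(i)}\to\bar x$, and Wolfe runs that violate the conclusion. After truncating the runs and passing to a subsequence, we may assume that they all have the same finite number of steps. We claim that a subsequence converges to a weak run of $f_0$ in the plane $w=0$ that satisfies (1.4).

Assume that this has been shown up to $x_k$, and that $d_k^{(i)}\to d_k\ne0$. Shorten step $k$ of each run, if necessary, so that it ends on the boundary of $B$. The resulting stepsizes are bounded and satisfy (1.3), so a subsequence yields one more step of the weak run. By Lemma 2.4, this step ends in the interior of $B$. Thus no shortening took place for large $i$, and (1.4) passes to the limit. By (2.1), $d_{k+1}^{(i)}\to d_{k+1}$.

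To continue the induction, we check that $d_{k+1}\ne0$. For even $k$, this follows from (2.2) and $g\wedge v(\nu)=-e^{-t}+O(\rho)\ne0$. For $k=2j-1$, (1.4) and (2.4) give $e^{-\tau_j}\le\sigma+O(\rho)$, and hence

$$\tau_j\ge1-e^{-\tau_j}\ge\tau_0. \tag{2.22}$$

If $j\ge2$, then $d_{2j}\ne0$ by Lemma 2.4. If $d_2$ were zero, the nonzero vector $y_1$ would be parallel to $g_1$, and so $I_1=g_1^Tv(\nu_1)/\rho=0$. But $I_1\le J_1=-3/2+O(\rho)$ by (2.8) and (2.6). This proves the claim.

By (2.13) and (2.22), the limiting run has at most $K$ steps. Its gradients have norm at least $2\varepsilon$. This contradicts the choice of the runs. □

Without convexity, a stable example exists in every dimension even if (1.4) is dropped. It also covers nonmonotone searches such as that of [7], because we may weaken (1.5) to

$$f_{k+1}-f_1\le\max\{\delta\alpha_kg_k^Td_k,\ -\gamma\alpha_k^2\|d_k\|^2\}. \tag{2.23}$$

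**Theorem 2.7** *Let $n\ge2$, $\delta\in(0,1)$ and $\gamma>0$. There exist a polynomial $f\ge-1$ on $\mathbb R^n$ with bounded level sets and a nonempty open set $U$ with the following property. Every HS sequence from $U$ whose steps satisfy $\alpha_k>0$, $g_k^Td_k<0$ and (2.23) has at most two steps and contains no stationary point. The same holds for every $C^2$ function that is bounded below by $-1$ and sufficiently close to $f$ in the $C^2$ norm on a fixed ball.*

**Proof** Let $h(t)=e^t/(1+e^t)$. The function $h'=h(1-h)$ is even and strictly decreasing in $|t|$. Put

$$a=h'(1),\qquad R=\max\{4/(\delta a),\ \sqrt{2/\gamma}\},\qquad A=1+e^R,\qquad r=2R+2.$$

Take a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(-1)=1$ and $\chi(t)=0$ for $t\ge0$. Define

$$G(t,z,w)=(1-h(t))\,\big(e^{Az}-Az\chi(t)\big)>0,\qquad \bar x=(-1,0,\dots,0).$$

It suffices to prove the property for all $f\ge-1$ close to $G$ in the $C^2$ norm on the ball $\|x\|\le r$, and all $x_1$ close to $\bar x$. Indeed, a suitable polynomial is then obtained by approximating $G$ on the ball $\|x\|\le3r$ and adding $E_m$ with $m$ large.

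Suppose that there are counterexamples with $f^{(i)}\to G$ and $x_1^{(i)}\to\bar x$. We pass to convergent subsequences and denote the limits without superscripts. For large $i$ we have $f_1^{(i)}\le1$. So by (2.23), any step with $|g_k^Td_k|\ge a\|d_k\|/2$ has length at most $R$.

In the limit, $d_1=(a,0)$ and $x_2=(t,0)$ with $-1\le t\le R$, where we omit the zero components $w$. Neither $x_1$ nor $x_2$ is stationary for $G$, so the counterexamples must take a second step. In any dimension, (1.2) gives

$$g_2^Td_2=-\frac{\|g_1\|^2\|g_2\|^2-(g_1^Tg_2)^2}{d_1^Ty_1}.$$

Thus $d_1^Ty_1>0$ in each counterexample. In the limit, the mean of $-h''$ over $[-1,t]$ is nonnegative, and this forces $t\ge1$.

Consequently $g_2=(-h'(t),q)$, where $q=A(1-h(t))\ge1$. The vectors $(d_1^Ty_1)d_2$ converge to $aq^2u$, where

$$u=(1,-c),\qquad c=(a-h'(t))/q\in[0,1].$$

Since $g_2^Tu=-a$ and $\|u\|<2$, the second steps also have length at most $R$ for large $i$. Hence $x_3=x_2+\tau u$ for some $\tau\ge0$. On the ray from $x_2$ along $u$ we have $h>1/2$, and

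$$\nabla G=G\,(-h,A),\qquad u^T\nabla^2G\,u=G\,[(h+Ac)^2-h']>0,\qquad \nabla G\wedge u=G\,(hc-A)<0.$$

Further, $g_3\wedge H_2u>0$. For $\tau>0$ this number is

$$\frac{g_2\wedge g_3}{\tau}=A\,G(x_2)G(x_3)\,\frac{h(t+\tau)-h(t)}{\tau},$$

and for $\tau=0$ it is $A\,G(x_2)^2h'(t)$. By (2.1) and Lagrange's identity,

$$g_3^Td_3=-\frac{(g_3\wedge u)(g_3\wedge H_2u)}{u^TH_2u}>0.$$

So for large $i$, the third iterate is not stationary and the third direction is uphill. This is a contradiction. □

We end with an elementary positive result. On strongly convex functions, the lines generated by the HS method are good ones, and only their orientation is at fault.

**Theorem 2.8** *Let $f$ be differentiable and strongly convex with modulus $\mu$, and let $g$ be Lipschitz continuous with constant $L$ on $\{x:f(x)\le f_1\}$. Given $\lambda\in(0,1)$, consider the HS method with the possibly negative stepsizes*

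$$\alpha_k=-\lambda^m\,g_k^Td_k/\|d_k\|^2,$$

*where $m\ge0$ is the least integer for which (1.3) holds. If $g_k^Td_k\ne0$ for all $k$, then $f_k$ converges R-linearly to the minimum value $f^*$.*

**Proof** Let $a_k=|g_k^Td_k|/\|d_k\|$ and $\kappa=L/\mu$. Condition (1.3) holds whenever $\lambda^m\le2(1-\delta)/L$. Hence

$$f_k-f_{k+1}\ge\delta\min\{1,\ 2\lambda(1-\delta)/L\}\,a_k^2. \tag{2.24}$$

The step has length at most $a_k$, so $|g_{k+1}^Td_k|\le(1+L)a_k\|d_k\|$. Since $|d_k^Ty_k|\ge\mu|\alpha_k|\|d_k\|^2$, we also have

$$\|\beta_{k+1}d_k\|\le\kappa\|g_{k+1}\|,\qquad\|d_{k+1}\|\le(1+\kappa)\|g_{k+1}\|.$$

The identity $\|g_{k+1}\|^2=-g_{k+1}^Td_{k+1}+\beta_{k+1}g_{k+1}^Td_k$ now yields

$$\|g_{k+1}\|\le(1+\kappa)a_{k+1}+\kappa(1+L)a_k.$$

By (2.24), there is a constant $c>0$ such that

$$f_k-f_{k+2}\ge c\|g_{k+1}\|^2\ge2\mu c\,(f_{k+2}-f^*).$$

Thus $f_{k+2}-f^*\le(f_k-f^*)/(1+2\mu c)$. □

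## 3. Some Discussions

The results above separate the HS method from the methods treated in [3, 8]. Those methods can be made convergent by a careful choice of positive steps with sufficient decrease. For the HS method there may be no such choice, even for a strongly convex polynomial. A convergence theorem covering all smooth strongly convex functions must therefore alter the directions, as truncation and restarts do, or allow negative stepsizes, or give up (1.5) with fixed constants.

The function in Theorem 2.5 has to depend on $\delta$. If $\delta\le\mu/(2L)$, the exact step satisfies (1.3), because

$$f_k-f_{k+1}\ge\tfrac\mu2\|\alpha_kd_k\|^2,\qquad -\alpha_kg_k^Td_k\le L\|\alpha_kd_k\|^2.$$

With exact steps the HS method is the PRP method, which converges on strongly convex functions [12]. Our condition numbers are far larger than this bound requires, and our $\varepsilon$ is very small. The examples concern what a line search can guarantee, and not how often the method fails in practice.

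Two questions remain open. First, for $n\ge3$ our stable strongly convex example uses (1.4). We do not know whether there is one that also defeats arbitrarily short steps. Second, suppose that (1.5) is weakened to $f_{k+1}\le f_k$, so that exact steps are always allowed. We do not know whether positive steps along descent directions can then make the HS method converge for every smooth nonconvex function with bounded level sets.
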